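# A Short Proof of Exactness for an Augmented Lagrangian with Two-Sided Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Di Pillo, Liuzzi, Lucidi and Palagi introduced a continuously differentiable augmented Lagrangian with one multiplier for each two-sided constraint. We give a short, self-contained proof of its exactness. We use their assumptions, including a lower bound on the objective which they use tacitly and which cannot be omitted. For small penalty parameters, stationary points and local minimizers in a reference level set yield KKT pairs and local solutions, and global minimizers correspond to global solutions. Conversely, every compact set of local solutions with a common objective value yields local minimizers, below a threshold depending on the set. This set need not be isolated, as it had to be in the original theorem.

**Keywords:** nonlinear programming, exact augmented Lagrangian, two-sided constraints, multiplier update

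## 1. Introduction and assumptions

Consider the problem

$$
\min f(x)\quad\text{subject to}\quad g(x)\in B=\{y\in\mathbb R^m: l\le y\le u\},\tag{P}
$$

with $f:\mathbb R^n\to\mathbb R$, $g:\mathbb R^n\to\mathbb R^m$ and $l_i<u_i$ for all $i$. Its feasible set $\mathcal F$ is contained in an open set $\mathcal S$ on which $f$ and $g$ are of class $C^2$. The columns of $\nabla g$ are the gradients $\nabla g_i$, and $L(x,\lambda)=f(x)+\lambda^\top g(x)$. A *KKT pair* is a pair $(x,\lambda)$ with $\nabla_xL(x,\lambda)=0$ and

$$
g(x)\in B,\qquad \lambda_i>0\Rightarrow g_i(x)=u_i,\qquad \lambda_i<0\Rightarrow g_i(x)=l_i\qquad(i=1,\dots,m).\tag{1}
$$

Exact augmented Lagrangians replace a constrained problem by one smooth minimization in $x$ and $\lambda$ jointly. They originate with Di Pillo and Grippo [3] and were developed in [5, 6, 12]. For Problem (P), Di Pillo, Liuzzi, Lucidi and Palagi [4] constructed such a function $L_b$ of $n+m$ variables. They proved the correspondence between its stationary points and KKT pairs by adapting [6], and referred to [6] for the results on minimizers. Related functions have since been studied for semidefinite programs by Fukuda and Lourenço [10], who treat stationary points by singular value estimates, and in Hilbert spaces by Dolgopolik [8], whose gradient estimate passes through three auxiliary lemmas.

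Our proof simplifies three steps.

- *Level sets.* In [4], compactness takes a lemma on ratios of sequences and two limiting arguments. Here the bounds on both $x$ and $\lambda$ are read off one inequality.
- *Stationary points.* The proof in [4] needs a separate local proposition, built on a matrix defined by cases, a perturbed Gram matrix and its least singular value. We instead compare $\lambda$ with its classical multiplier update $\mu$. The two solve the same nonsingular linear system up to an error that is small relative to $\|\mu-\lambda\|$, so they coincide.
- *Local solutions.* Adding a smooth cutoff to $f$ turns local solutions into global ones and leaves $L_b$ unchanged near them. The local result is therefore a corollary of the global one, and the isolated sets of minimizers of Fiacco and McCormick [9] are not needed.

The ingredients taken from earlier work are credited where they occur.

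Let $P$ be the Euclidean projection onto $B$, and put $\rho(x)=g(x)-P(g(x))$, so that $\rho(x)=0$ exactly on $\mathcal F$. Fix a reference pair $(x^\circ,\lambda^\circ)\in\mathcal S\times\mathbb R^m$. The following assumptions are in force in Sections 2–5.

**Assumption A0.** The function $f$ is bounded below on bounded subsets of $\mathcal S$.

**Assumption A1.** If $x^k\in\mathcal S$ converges to a point of $\partial\mathcal S$, then $|g_i(x^k)|\to\infty$ for some $i$.

**Assumption A2.** One of the following holds:

- (a) $x^\circ\in\mathcal F$, and $f(x)\to\infty$ as $\|x\|\to\infty$ in $\mathcal S$;
- (b) $\mathcal S$ is bounded, and $\nabla g(x)\rho(x)\ne0$ on $\mathcal S\setminus\mathcal F$.

**Assumption A3.** At each $x\in\mathcal F$, the vectors $\nabla g_i(x)$ with $g_i(x)\in\{l_i,u_i\}$ are linearly independent.

Assumptions A1–A3 are those of [4], in the form in which they are used there: the known feasible point in A2(a) serves as $x^\circ$, and the weights in A2(b) are the $\rho_i(x)$. Assumption A0 is not listed in [4], but it follows from the boundedness of $f$ along sequences converging to $\partial\mathcal S$, which is used in the proof of Proposition 3.4 there. It is automatic if $f$ is continuous on $\bar{\mathcal S}$, and Appendix A.1 shows that exactness can fail without it. Together, A0 and A2 give $\inf_{\mathcal S}f>-\infty$.

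## 2. The function $L_b$ and the exactness theorem

For $(x,\lambda)\in\mathcal S\times\mathbb R^m$ and $\epsilon>0$, set

$$
s=\sqrt{1+\|\lambda\|^2},\qquad z=P\big(g(x)+\epsilon\lambda/s^2\big),\qquad \gamma=g(x)-z.
$$

With $D(y)=\operatorname{diag}\big((y_i-l_i)(y_i-u_i)\big)$ and $M(x)=\nabla g(x)^\top\nabla g(x)+D(g(x))^2$, let

$$
\varphi(x,\lambda)=\nabla g(x)^\top\nabla_xL(x,\lambda)+D(g(x))^2\lambda=M(x)\lambda+\nabla g(x)^\top\nabla f(x).\tag{2}
$$

The function of [4], where $1/s^2$ is called $p(\lambda)$ and $\gamma$ is written componentwise, is

$$
L_b(x,\lambda;\epsilon)=f(x)+\lambda^\top\gamma+\frac{s^2}{2\epsilon}\|\gamma\|^2+\|\varphi(x,\lambda)\|^2.
$$

Its reference level set is

$$
\Omega(\epsilon)=\{(x,\lambda)\in\mathcal S\times\mathbb R^m:L_b(x,\lambda;\epsilon)\le L_b(x^\circ,\lambda^\circ;\epsilon)\}.
$$

**Theorem 2.1.** *Under Assumptions A0–A3 there is $\bar\epsilon>0$ for which the following statements hold.*

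- (a) *For every $\epsilon>0$, the set $\Omega(\epsilon)$ is compact, and every KKT pair is a stationary point of $L_b$ at which $L_b=f$.*
- (b) *For $0<\epsilon\le\bar\epsilon$, we have $\|\nabla L_b\|\ge\|\gamma\|$ on $\Omega(\epsilon)$, and every stationary point of $L_b$ in $\Omega(\epsilon)$ is a KKT pair.*
- (c) *For $0<\epsilon\le\bar\epsilon$, every local minimizer $(\bar x,\bar\lambda)\in\Omega(\epsilon)$ of $L_b$ is a KKT pair with $\bar x$ a local solution of* (P).
- (d) *Problem* (P) *has global solutions, each with a unique KKT multiplier. For $0<\epsilon\le\bar\epsilon$, the resulting pairs are exactly the global minimizers of $L_b$ on $\mathcal S\times\mathbb R^m$.*
- (e) *Let $K$ be a compact set of local solutions of* (P) *on which $f$ is constant. There is $\epsilon_K>0$ such that, for $0<\epsilon\le\epsilon_K$, every point of $K$ together with its KKT multiplier is a local minimizer of $L_b$.*

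This contains Propositions 3.5, 4.1, 4.3, 4.4 and 6.2–6.4 of [4]. The generalized Hessian, studied in [4, Section 5] for $C^3$ data, is a separate matter and is not treated here.

### The gradient of $L_b$

We use the slack variable representation familiar from the method of multipliers [1, 13]. Completing the square shows that

$$
L_b(x,\lambda;\epsilon)=f(x)+\|\varphi(x,\lambda)\|^2+\min_{y\in B}\Big\{\lambda^\top(g(x)-y)+\frac{1+\|\lambda\|^2}{2\epsilon}\|g(x)-y\|^2\Big\},\tag{3}
$$

with unique minimizer $y=z$. By Danskin's theorem [2], if a $C^1$ function is minimized over $y$ in a fixed compact set and the minimizer is always unique, then the minimum is $C^1$ in the remaining variables and may be differentiated with the minimizer held fixed. Hence

$$
\nabla_xL_b=\nabla_xL(x,\mu)+Q(x,\lambda)\varphi(x,\lambda),\qquad\text{where }\ \mu=\lambda+\frac{s^2}{\epsilon}\gamma,\tag{4}
$$

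$$
\nabla_\lambda L_b=\gamma+\frac{\|\gamma\|^2}{\epsilon}\lambda+2M(x)\varphi(x,\lambda).\tag{5}
$$

Here $Q=2\nabla_x\varphi$. All we need about $Q$ is that it is affine in $\lambda$, with coefficients continuous in $x$. The vector $\mu$ is the Hestenes–Powell–Rockafellar update of $\lambda$.

## 3. Preliminary properties

The equation $\gamma=0$ says that $P(g(x)+\epsilon\lambda/s^2)=g(x)$, which is equivalent to (1). We also have

$$
\|\rho(x)\|\le\|\gamma\|,\qquad \|\gamma-\rho(x)\|\le\epsilon,\qquad D(z)\mu=0.\tag{6}
$$

The first relation holds because $z\in B$, and the second because $P$ is nonexpansive and $\|\lambda\|\le s^2$. For the third, $\epsilon\mu/s^2$ is the difference between $g(x)+\epsilon\lambda/s^2$ and its projection $z$, so $\mu_i\ne0$ forces $z_i\in\{l_i,u_i\}$.

The matrix $M(x)$ is positive definite for $x\in\mathcal F$. Indeed, $v^\top M(x)v=0$ means that $\nabla g(x)v=0$ and that $v$ is supported on the active indices, so $v=0$ by A3. Thus $\varphi(x,\cdot)$ has a unique zero $\hat\lambda(x)$, which depends continuously on $x\in\mathcal F$. This is the multiplier function of Glad and Polak [11], as adapted in [4].

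**Proposition 3.1.** *Let $\epsilon>0$.*

- (a) *Every KKT pair $(x,\lambda)$ satisfies $\lambda=\hat\lambda(x)$, $\nabla L_b(x,\lambda;\epsilon)=0$ and $L_b(x,\lambda;\epsilon)=f(x)$.*
- (b) *For $x\in\mathcal F$ we have $L_b(x,\hat\lambda(x);\epsilon)\le f(x)$.*
- (c) *On $\mathcal S\times\mathbb R^m$ we have*

$$
L_b(x,\lambda;\epsilon)\ge f(x)-\epsilon+\frac{s^2}{4\epsilon}\|\rho(x)\|^2+\|\varphi(x,\lambda)\|^2.
$$

**Proof:** At a KKT pair, $\gamma=0$, $\mu=\lambda$ and $\varphi=0$, so (a) follows from (4), (5) and the definition of $L_b$. For (b), take $y=g(x)$ in (3). For (c), use $\lambda^\top\gamma\ge-s\|\gamma\|\ge-\epsilon-s^2\|\gamma\|^2/(4\epsilon)$ and then $\|\gamma\|\ge\|\rho(x)\|$. □

Part (c) is a variant of [4, Proposition 3.1(c)] which keeps the factor $s^2$. That factor lets the same inequality control $\lambda$ as well as $x$.

**Proposition 3.2.** *For every $\epsilon_M>0$ there is a compact set $\mathcal C\subset\mathcal S$ with $\Omega(\epsilon)\subset\mathcal C\times\mathbb R^m$ whenever $0<\epsilon\le\epsilon_M$. Each $\Omega(\epsilon)$ is compact.*

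**Proof:** Taking $y=P(g(x^\circ))$ in (3) gives $L_b(x^\circ,\lambda^\circ;\epsilon)\le a+b/\epsilon$, with $a,b$ independent of $\epsilon$ and $b=0$ under A2(a). By Proposition 3.1(c),

$$
f(x)+\frac{s^2}{4\epsilon}\|\rho(x)\|^2+\|\varphi(x,\lambda)\|^2\le a+\epsilon+\frac b\epsilon\qquad\text{on }\Omega(\epsilon).\tag{7}
$$

Let $X$ be the set of all $x$ that occur in some $\Omega(\epsilon)$ with $\epsilon\le\epsilon_M$. This set is bounded: under A2(a) because $f\le a+\epsilon_M$ on $X$, and under A2(b) because $X\subset\mathcal S$. Multiplying (7) by $\epsilon$ and using $\inf_{\mathcal S}f>-\infty$ shows that $\rho$, and hence $g$, is bounded on $X$. By A1, the compact set $\mathcal C=\bar X$ lies in $\mathcal S$.

Now fix $\epsilon\le\epsilon_M$. By (7) and (2), the continuous function

$$
N(x,\lambda)=\|\rho(x)\|\,\|\lambda\|+\|M(x)\lambda\|
$$

is bounded on $\Omega(\epsilon)$. It is positive for $\lambda\ne0$, since $M(x)$ is nonsingular wherever $\rho(x)=0$. By compactness and homogeneity, $N(x,\lambda)\ge c\|\lambda\|$ on $\mathcal C\times\mathbb R^m$ for some $c>0$. So $\Omega(\epsilon)$ is bounded. It is closed because $L_b$ is continuous on $\mathcal C\times\mathbb R^m$. □

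## 4. First order analysis

The next proof begins as in [4, Appendix A.2], by showing that a sequence of counterexamples has a feasible limit and bounding $\varphi$ by means of (5). It ends with the identity

$$
M(x)(\mu-\lambda)=\varphi(x,\mu)-\varphi(x,\lambda),\tag{8}
$$

which is immediate from (2). This takes over the role of equation (30) of [4]. No perturbation of $M$ appears, because $\mu$ satisfies the exact complementarity relation $D(z)\mu=0$.

**Proposition 4.1.** *There is $\bar\epsilon>0$ such that $\|\nabla L_b\|\ge\|\gamma\|$ on $\Omega(\epsilon)$ whenever $0<\epsilon\le\bar\epsilon$.*

**Proof:** Otherwise there are $\epsilon^k\to0$ and $(x^k,\lambda^k)\in\Omega(\epsilon^k)$ at which $\|\nabla L_b\|<\|\gamma\|$. By Proposition 3.2 we may suppose that $x^k\to\tilde x\in\mathcal S$. We drop the index $k$. The symbols $O$ and $o$ refer to $k\to\infty$, and $\lambda$ is not assumed bounded. Put

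$$
w=\mu-\lambda=s^2\gamma/\epsilon\ne0.
$$

By (6), $\gamma\to\rho(\tilde x)$. The quantities $\nabla_xL(x,\lambda)$, $Q(x,\lambda)$ and $\varphi(x,\lambda)$ are affine in $\lambda$ with bounded coefficients, so they are $O(s)$.

*The limit is feasible.* Under A2(a), inequality (7) gives $\|\rho(x)\|^2=O(\epsilon)$. Under A2(b), we use (4) to write

$$
\nabla g(x)w=\nabla_xL_b-\nabla_xL(x,\lambda)-Q\varphi=O(s^2).
$$

Thus $\nabla g(x)\gamma=O(\epsilon)$, and so $\nabla g(\tilde x)\rho(\tilde x)=0$. In both cases $\tilde x\in\mathcal F$. Consequently $\gamma\to0$ and $M(x)^{-1}=O(1)$.

*Both terms on the right of* (8) *are $o(\|w\|)$.* Since $s\|\gamma\|\le s^2\|\gamma\|=\epsilon\|w\|$, we have

$$
\delta:=\|\gamma\|\,(s+\|w\|)\le(\epsilon+\|\gamma\|)\,\|w\|=o(\|w\|).
$$

By (5) and $\|\nabla_\lambda L_b\|<\|\gamma\|$,

$$
2s\|M(x)\varphi(x,\lambda)\|\le2s\|\gamma\|+s^2\|\gamma\|^2/\epsilon\le2\delta,
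$$

so $\varphi(x,\lambda)=O(\delta/s)$. Then (4) and $\|\nabla_xL_b\|<\|\gamma\|\le\delta$ give

$$
\nabla_xL(x,\mu)=\nabla_xL_b-Q\varphi(x,\lambda)=O(\delta).
$$

Since $D$ is Lipschitz on bounded sets and $\|\mu\|\le s+\|w\|$, relation (6) gives

$$
D(g(x))\mu=\big(D(g(x))-D(z)\big)\mu=O(\|\gamma\|\,\|\mu\|)=O(\delta).
$$

By (2), the last two estimates imply $\varphi(x,\mu)=O(\delta)$. Now (8) yields $w=O(\delta)=o(\|w\|)$, which contradicts $w\ne0$. □

From here on, $\bar\epsilon$ is the number given by Proposition 4.1.

**Proposition 4.2.** *For $0<\epsilon\le\bar\epsilon$, every stationary point $(x,\lambda)\in\Omega(\epsilon)$ of $L_b$ is a KKT pair.*

**Proof:** Proposition 4.1 gives $\gamma=0$. Hence (1) holds, $\mu=\lambda$, and $M(x)$ is nonsingular. Then (5) gives $\varphi=0$, and (4) gives $\nabla_xL(x,\lambda)=0$. □

## 5. Optimality results

The first two propositions use the standard passage from stationary points to minimizers; see [5] and [10, Theorem 3.8].

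**Proposition 5.1.** *For $0<\epsilon\le\bar\epsilon$, every local minimizer $(\bar x,\bar\lambda)\in\Omega(\epsilon)$ of $L_b$ is a KKT pair with $\bar x$ a local solution of* (P).

**Proof:** It is a KKT pair by Proposition 4.2, so $\bar\lambda=\hat\lambda(\bar x)$. By Proposition 3.1 and the continuity of $\hat\lambda$, all $x\in\mathcal F$ near $\bar x$ satisfy

$$
f(\bar x)=L_b(\bar x,\bar\lambda;\epsilon)\le L_b(x,\hat\lambda(x);\epsilon)\le f(x).\tag{9}
$$

Hence $\bar x$ is a local solution. □

**Proposition 5.2.** *Problem* (P) *has global solutions, each with a unique KKT multiplier. For $0<\epsilon\le\bar\epsilon$, the resulting pairs are exactly the global minimizers of $L_b$.*

**Proof:** By Proposition 3.2, $L_b$ has a global minimizer. Any such pair $(\bar x,\bar\lambda)$ lies in $\Omega(\epsilon)$, so it is a KKT pair, and (9) holds for all $x\in\mathcal F$. Thus $\bar x$ is a global solution.

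If $x$ is any global solution, equality holds throughout (9). Then $(x,\hat\lambda(x))$ is a global minimizer of $L_b$, and therefore a KKT pair. The multiplier is unique by Proposition 3.1(a). □

It remains to pass from local solutions to local minimizers. Localization principles such as that of [7] deduce global exactness from local exactness. We go in the opposite direction with an ordinary smooth cutoff, using the fact that $L_b(x,\lambda;\epsilon)$ involves the objective only through $f(x)$ and $\nabla f(x)$.

**Proposition 5.3.** *Let $K$ be a nonempty compact set of local solutions of* (P) *with common value $\bar f$. There is $\epsilon_K>0$ such that, for $0<\epsilon\le\epsilon_K$ and $\bar x\in K$, the pair $(\bar x,\hat\lambda(\bar x))$ is a KKT pair and a local minimizer of $L_b$.*

**Proof:** The closure $E$ of $\{x\in\mathcal F:f(x)<\bar f\}$ is disjoint from $K$, by the definition of a local solution. Choose a smooth function $\theta:\mathbb R^n\to[0,1]$ equal to $1$ on $E$ and to $0$ on an open set $V$ with $K\subset V\subset\mathcal S$. Put

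$$
\tilde f=f+\big(\bar f-\inf_{\mathcal S}f\big)\theta.
$$

Then $\tilde f\ge\bar f$ on $\mathcal F$, with equality on $K$. So every point of $K$ minimizes $\tilde f$ globally on $\mathcal F$.

The function $\tilde f$ is $C^2$ on $\mathcal S$ and satisfies $\tilde f\ge f$, so A0–A3 hold with $\tilde f$ in place of $f$. Apply Proposition 5.2 to this new problem, and call its threshold $\epsilon_K$. For $\epsilon\le\epsilon_K$, each $\bar x\in K$, paired with its multiplier, globally minimizes the new augmented Lagrangian. On the open set $V\times\mathbb R^m$, the two problems have the same KKT pairs and the same augmented Lagrangian. This proves the claim. □

Theorem 2.1 is now proved. Part (a) is contained in Propositions 3.1 and 3.2, part (b) in Propositions 4.1 and 4.2, and parts (c)–(e) are Propositions 5.1–5.3.

## A. Appendix

The two examples below concern the hypotheses and are not used in the proof. In both, $n=m=1$, $\mathcal S=(-\pi/2,\pi/2)$, $B=[-1,1]$, and $g(x)=\tan x$ on $\mathcal S$. Outside $\mathcal S$ we set $g=2$ and $f=0$. Then $\mathcal F=[-\pi/4,\pi/4]$, and A1, A2(b) and A3 hold.

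### A.1. Assumption A0 cannot be omitted

Let $f(x)=h(\tan x)$ on $\mathcal S$, where $h(y)=-y^4\sin^2y$. For $k\ge1$, let $y_k$ minimize $h$ on $[k\pi,(k+1)\pi]$. Then $h(y_k)\le-(k\pi)^4$, so $y_k$ is an interior point and $h'(y_k)=0$. At $x^k=\arctan y_k$ we therefore have $\varphi(x^k,0)=0$, and for every $\epsilon>0$

$$
L_b(x^k,0;\epsilon)=h(y_k)+\frac{(y_k-1)^2}{2\epsilon}\longrightarrow-\infty.
$$

Thus $L_b$ has no global minimizer, although (P) has a global solution.

### A.2. Local solutions that lie in no isolated compact set

Let $f(x)=-\max\{x,0\}^3$ on $\mathcal S$, so that A0 holds. The local solutions with value $0$ form the interval $[-\pi/4,0)$. An isolated compact set of such solutions, in the sense of [4, Definition 6.1], would be nonempty, relatively open and relatively closed in this interval. It would then be the whole interval, which is not compact. So [4, Proposition 6.2] applies to none of these solutions, while Proposition 5.3 applies to every nonempty compact set of them.
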